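# A short proof of the multiplier rule for Hölder subgradients

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the necessary optimality condition of Khanh and Luan for problems with finitely many constraints and locally Hölder, α-subdifferentiable data. It consists of one explicit formula for a maximizing element of the α-subgradient and the remark that no descent is possible along a ray from a local solution.

The proof needs no variational principle, subgradient calculus, separation theorem or compactness. The original assumptions of completeness of the space and upper Hausdorff semicontinuity of the subgradient mappings are not used, and α-subdifferentiability is required only at the solution.

## 1. Introduction

Clarke [3] derived a multiplier rule for locally Lipschitz problems from Ekeland's variational principle [5]. Dolecki and Kurcyusz [4] developed subgradients in which a class of nonlinear functionals takes the place of the dual space. Khanh and Luan [6] combined these ideas to treat locally Hölder data, working with continuous odd functionals that are positively homogeneous of degree α. Their main result [6, Theorem 3.2] says that, at a local solution, zero lies in a generalized convex hull of the α-subgradients of the objective, of the inequality constraints and of the moduli of the equality constraints. They assume that the space is Banach, that the data are α-subdifferentiable near the solution, and that the subgradient mappings are upper Hausdorff semicontinuous (u.H.s.c.) at the solution.

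Their proof, the only one known to us, has three stages.

1. The directional derivative is identified with the support functional of the subgradient [6, Theorem 2.10]. This uses a compactness statement, a power transformation, and the modification of a given functional on two small balls.
2. Rules for the subgradients of maxima and sums are deduced [6, Propositions 2.16 and 2.17].
3. Ekeland's principle and these rules give approximate conditions at nearby points, and semicontinuity is used to pass to the limit.

Here the first stage is replaced by a formula. If $o$ and $e$ are the odd and even parts of the directional derivative, then

$$\varphi=o+s\,e,$$

with an explicit odd weight $s$, belongs to the subgradient and equals the derivative in a prescribed direction. The other two stages then become unnecessary, since the conclusion can be checked at the solution itself, one direction at a time.

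Two ingredients have close antecedents. That the odd part $o$ belongs to the subgradient is shown in the proof of [6, Proposition 2.15]; our addition is the term $s\,e$, which makes the functional maximizing. Excluding a common direction of descent is the classical first step towards the Fritz John conditions; see [2, Chapter 4], and [1, Lemma 3] for Dini derivatives. Khanh and Luan also argue by directions, without semicontinuity, for problems having no equality constraints [6, Theorem 3.3], where they again rely on their Theorem 2.10. None of these results is assumed below.

## 2. Hölder subgradients and their support functionals

Let $X$ be a real normed space and $0<\alpha\leqslant 1$. The notions we use are those of [6].

A functional $f:X\to\mathbf R$ is *locally Hölder of degree α at $x$* if, for some $K>0$, we have $|f(y)-f(z)|\leqslant K\|y-z\|^\alpha$ for all $y,z$ near $x$. Its *directional α-Hölder derivative* is

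$$f_\alpha(x;v)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda v)-f(x)}{\lambda^\alpha}.$$

Denote by $\phi^\alpha$ the class of continuous odd functionals $\varphi:X\to\mathbf R$ such that $\varphi(tw)=t^\alpha\varphi(w)$ for $t>0$, and $\varphi(w)\leqslant c\|w\|^\alpha$ for some constant $c$ and all $w$.

DEFINITION 2.1 [6]. The *α-subgradient* of $f$ at $x$ is the set

$$\partial_\alpha f(x)=\{\varphi\in\phi^\alpha:\ \varphi(w)\leqslant f_\alpha(x;w)\ \text{ for all } w\in X\}.$$

When it is nonempty, $f$ is *α-subdifferentiable* at $x$.

The *support functional* of a nonempty set $\Delta\subset\phi^\alpha$ is $C(v;\Delta)=\sup\{\varphi(v):\varphi\in\Delta\}$. The *$X$-convex hull* $\operatorname{co}_X\Delta$ is the intersection of all sets $\{\varphi\in\phi^\alpha:\varphi(v)\leqslant\gamma\}$, with $v\in X$ and $\gamma\in\mathbf R$, that contain $\Delta$. Such a set contains $\Delta$ exactly when $\gamma\geqslant C(v;\Delta)$, and it contains $0$ exactly when $\gamma\geqslant0$. Hence

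$$0\in\operatorname{co}_X\Delta\iff C(v;\Delta)\geqslant0\ \text{ for all } v\in X. \tag{1}$$

We need one lemma. Its statement is that of [6, Theorem 2.10], together with attainment of the supremum.

LEMMA 2.2. *If $f$ is locally Hölder of degree α at $x$ and α-subdifferentiable at $x$, then for every $v\in X$*

$$\max\{\varphi(v):\varphi\in\partial_\alpha f(x)\}=f_\alpha(x;v).$$

Proof. Put $p=f_\alpha(x;\cdot)$. We must find $\varphi\in\phi^\alpha$ with $\varphi\leqslant p$ and $\varphi(v)=p(v)$. For $v=0$ any element of $\partial_\alpha f(x)$ will do, so let $v\neq0$.

By definition, $p(0)=0$ and $p(tw)=t^\alpha p(w)$ for $t>0$. For small $\lambda$, the difference quotients in two directions $w,w'$ differ by at most $K\|w-w'\|^\alpha$. Thus $p$ is finite and continuous, and $p(w)\leqslant K\|w\|^\alpha$. Write $p=o+e$, where

$$o(w)=\frac{p(w)-p(-w)}2,\qquad e(w)=\frac{p(w)+p(-w)}2 .$$

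Taking any $\eta\in\partial_\alpha f(x)$, we get $2e(w)\geqslant\eta(w)+\eta(-w)=0$.

Set $s(0)=0$ and, for $w\neq0$,

$$s(w)=\frac12\left(\left\|\frac{w}{\|w\|}+\frac{v}{\|v\|}\right\|-\left\|\frac{w}{\|w\|}-\frac{v}{\|v\|}\right\|\right).$$

This function is odd, constant on open rays from the origin, and continuous off the origin. Moreover $s\leqslant 1$ and $s(v)=1$. Define

$$\varphi=o+s\,e. \tag{2}$$

Then $\varphi$ is odd, positively homogeneous of degree α, and continuous off the origin. Since $e\geqslant0$, we have $\varphi\leqslant o+e=p$, with equality at $v$. Finally, $\varphi\leqslant p$ and oddness give $|\varphi(w)|\leqslant K\|w\|^\alpha$. So $\varphi$ is also continuous at the origin, and $\varphi\in\phi^\alpha$. ■

REMARK 2.3. In [6], attainment of the maximum is deduced from compactness of $\partial_\alpha f(x)$ for pointwise convergence [6, Proposition 2.9 b)]. This compactness can fail. For $f=\|\cdot\|^\alpha$ on the Euclidean plane, the functionals

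$$\varphi_k(w)=\|w\|^\alpha\,(|w_1|/\|w\|)^{1/k}\operatorname{sgn}w_1,\qquad\varphi_k(0)=0,$$

lie in $\partial_\alpha f(0)$ and converge pointwise to the discontinuous functional $\|w\|^\alpha\operatorname{sgn}w_1$. Formula (2) gives attainment directly.

## 3. Application in optimization

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$, either of which may be empty. For functionals $g_0,g_i,h_j:X\to\mathbf R$, consider the problem

$$\begin{cases}\text{minimize } g_0(x),\\ g_i(x)\leqslant0,\quad i\in I,\\ h_j(x)=0,\quad j\in J.\end{cases}\tag{A}$$

For a feasible point $\bar x$, put

$$P(\bar x)=\bigcup_{i\in I\cup\{0\}}\partial_\alpha g_i(\bar x)\ \cup\ \bigcup_{j\in J}\partial_\alpha|h_j|(\bar x).$$

The following theorem has the full conclusion of [6, Theorem 3.2], and each of its hypotheses is implied by the hypotheses made there.

THEOREM 3.1. *Let $\bar x$ be a local solution of Problem (A) in a normed space $X$. Suppose that all the data are locally Hölder of degree α at $\bar x$, and that $g_i$, $i\in I\cup\{0\}$, are α-subdifferentiable at $\bar x$. Then the following statements are equivalent, and all of them hold:*

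a) $0\in\operatorname{co}_XP(\bar x)$;

b) $\max\{\varphi(v):\varphi\in P(\bar x)\}\geqslant0$ *for all $v\in X$, the maximum being attained;*

c) $C(v;P(\bar x))\geqslant0$ *for all $v\in X$.*

Proof. Write each equality constraint as $|h_j(x)|\leqslant0$. The functional $|h_j|$ is locally Hölder of degree α at $\bar x$, and $0\in\partial_\alpha|h_j|(\bar x)$ because $|h_j|\geqslant0=|h_j(\bar x)|$. So Lemma 2.2 applies to every member of the finite family $\mathcal F$ formed by $g_0$, the $g_i$ and the $|h_j|$. It gives

$$C(v;P(\bar x))=\max\{\varphi(v):\varphi\in P(\bar x)\}=\max_{f\in\mathcal F}f_\alpha(\bar x;v). \tag{3}$$

By (1) and (3), statements a), b) and c) are equivalent.

Suppose that (3) is negative for some $v$. Then, for all sufficiently small $\lambda>0$,

$$f(\bar x+\lambda v)<f(\bar x)\quad\text{for every } f\in\mathcal F.$$

Thus $\bar x+\lambda v$ satisfies all the constraints and gives a smaller value of $g_0$ than $\bar x$ does. This contradicts local optimality, so c) holds. ■

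REMARK 3.2. The theorem remains true if the indices $i\in I$ with $g_i(\bar x)<0$ are left out of $P(\bar x)$. Indeed, by continuity, $\bar x$ is still a local solution after these constraints are deleted.

REMARK 3.3. If $J$ is nonempty, the first lines of the proof show that $0\in P(\bar x)$ by feasibility alone. This is a feature of the statement in [6], which involves $|h_j|$ rather than $h_j$. It explains why the variational principle, used in [3] to handle equality constraints, has no work to do here. The condition can distinguish between feasible points only when $J$ is empty. The proof above covers both cases.

The last example shows that dropping the semicontinuity assumption enlarges the class of problems covered.

EXAMPLE 3.4. Let $X=\mathbf R$ and $\alpha=1$, so that $\phi^1$ consists of the linear functions, which we identify with their slopes. Minimize, without constraints,

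$$g_0(x)=x^2\left(2+\sin\frac1x\right)\quad(x\neq0),\qquad g_0(0)=0.$$

The solution is $\bar x=0$. The function $g_0$ is locally Lipschitz and everywhere differentiable, so $\partial_1g_0(x)=\{g_0'(x)\}$ and Theorem 3.1 applies. However, $g_0'(0)=0$, while $g_0'(1/(2\pi k))\to-1$ as $k\to\infty$. Hence $x\mapsto\partial_1g_0(x)$ is not u.H.s.c. at $0$, and [6, Theorem 3.2] does not apply.

## References

[1] BACHIR M., LYU R. Multiplier rules for Dini-derivatives in a topological vector space. arXiv:2305.06765 (2023).

[2] BAZARAA M. S., SHERALI H. D., SHETTY C. M. *Nonlinear Programming: Theory and Algorithms.* 3rd ed., Wiley, Hoboken, 2006.

[3] CLARKE F. H. A new approach to Lagrange multipliers. *Math. Oper. Research* **1** (1976), 165–174.

[4] DOLECKI S., KURCYUSZ S. On ϕ-convexity in extremal problems. *SIAM J. Control Opt.* **16** (1978), 277–300.

[5] EKELAND I. On the variational principle. *J. Math. Anal. Appl.* **47** (1974), 324–353.

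[6] PHAN QUOC KHANH, NGUYEN THIEN LUAN. Hölder subgradients and applications in optimization. *Control and Cybernetics* **14** (1985), No. 4.
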